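\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic linear-quadratic control on a random horizon with zero survival weight: sharp rates and unattained infima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We consider a scalar linear-quadratic problem with bounded random coefficients, a jump and regime switching on a horizon $[0,T\wedge\tau]$, where the control acts nondegenerately on the Brownian noise and all weights are nonnegative. Hu, Shi and Xu solved it for a uniformly positive terminal weight. We set this weight to zero on the survival event $\{\tau>T\}$. We assume that the cost rate, including the expected cost of the jump, has lower and upper bounds with ratio $K>1$ in each regime, and that a regime with positive bounds can always be reached. Adding $\eps$ to the terminal weight then changes the value by $O(\eps^\gamma)$, and accuracy $\eta$ is achieved by a control of squared norm $O(\eta^{1-1/\gamma})$. Here $\gamma=\sqrt{2/(K+1)}$ in general, and $\gamma=2\sqrt K/(K+1)$ if the jump is not controlled. For every $K$ we construct examples with matching lower bounds. Their Riccati equations are solvable, but they have no square integrable optimal control.

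We then consider hedging a unit payment at $\tau$, with continuous prices, an intensity between two positive constants, and the error charged only if $\tau\le T$. An optimal hedge exists for almost every maturity, and it can fail to exist on any prescribed null set of maturities. For nondecreasing intensities, existence is guaranteed at all maturities exactly when the ratio of the two constants is less than $2$.

\section{Introduction}

Linear-quadratic (LQ) control with random coefficients goes back to Bismut \cite{Bi}. Tang \cite{Ta} solved the associated stochastic Riccati equation (SRE) for a uniformly positive control weight. Kohlmann and Tang \cite{KT} treated the singular case, in which the control weight may vanish, but the terminal weight is uniformly positive and the control acts nondegenerately on the noise. Both conditions make the cost uniformly convex. Uniform convexity alone is sufficient, as shown by Sun, Xiong and Yong \cite{SXY} and, with Poisson jumps, by Ding, Wen, Xiong and Zhang \cite{DWXZ}.

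In credit risk and life insurance, control ends at a default or death time $\tau$ if this comes before the maturity $T$. Kharroubi, Lim and Ngoupeyou \cite{KLN} studied mean-variance hedging on such a horizon, and Hu, Shi and Xu \cite{HSX} developed the LQ theory with regime switching. The terminal weight now has two parts: a weight $G^a$ on $\{\tau\le T\}$ and a \emph{survival weight} $G^b$ on $\{\tau>T\}$. Singular Case I of \cite{HSX}, where nondegeneracy comes from the Brownian noise, requires both to be uniformly positive. In their Singular Case II, where it comes from the jump, the SREs are solved with only $G^b\ge0$. We ask what remains of Singular Case I when $G^b=0$. This is the natural weight when only the outcome at default or death matters.

It is known that an LQ infimum need not be attained without uniform convexity. Sun, Li and Yong \cite{SLY} characterized attainment, for deterministic coefficients, by the boundedness of penalized optimal controls. The closest work for random coefficients is that of Zhang, Yang and Meng \cite{ZYM}. In a Brownian model they represent the value of a degenerate problem by an SRE with a compensating measure. They also show that the penalized costs converge, and that the penalized controls diverge in norm if there is no optimizer. These statements are qualitative. For the problem at hand we find the exact worst-case rates, which to our knowledge are new.

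The rates depend only on the ratio $K$ of the upper and lower bounds on the cost rate (Assumption \ref{A}). Let $V$ be the value and put
\begin{equation}\label{gam}
\gamma=\frac{2\sqrt K}{K+1}\quad\text{if the jump is not controlled},\qquad
\gamma=\sqrt{\frac2{K+1}}\quad\text{in general}.
\end{equation}
Adding $\eps$ to the terminal weight returns the problem to Singular Case I. Theorem \ref{upper} shows that this changes the value by $O(\eps^\gamma)$, and that the resulting optimal control has squared norm $O(\eps^{\gamma-1})$. Theorem \ref{lower} gives, for each $K>1$ and each of the two exponents, a model in which \emph{every} admissible control satisfies
\[
J(u)-V\ge c^{-1}(1+\|u\|^2)^{-\gamma/(1-\gamma)}.
\]
So neither exponent can be improved, and the existence theorem \cite[Theorem 4.1]{HSX} does not extend to this case, however close $K$ is to $1$. We also describe when existence fails. If the cost rate is uniformly positive in every regime, it fails only for a null set of maturities (Theorem \ref{ae}). In a hedging problem with continuous prices it can fail on any given null set (Theorem \ref{null}), and for nondecreasing intensities it can fail if and only if $K\ge2$ (Theorem \ref{two}).

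The main step is a quadratic Lyapunov function of the state and a normalized adjoint process. The examples are built by solving the SRE forward in time, along the equality case of the Lyapunov inequality. Using one function for both an estimate and its extremals is in the spirit of Burkholder \cite{Bu}, and the dependence on $K$ resembles that of the H\"older exponents of Piccinini and Spagnolo \cite{PS} for elliptic equations.

Section 2 sets up the model. Section 3 proves the Lyapunov estimate and solves the SREs. Section 4 contains the upper and lower bounds, and Section 5 treats hedging. Two elementary lemmas are in the appendix.

\section{Problem formulation}

We use the model of \cite{HSX}. Let $W$ be an $n$-dimensional Brownian motion with augmented filtration $\mathbb F=(\cF_t)$. The random time $\tau>0$ has a bounded $\mathbb F$-predictable intensity $\lambda\ge0$ and satisfies the immersion hypothesis, so that
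\[
\mathbb P(\tau>t\mid\cF_\infty)=S_t:=\exp\Big(-\int_0^t\lambda_sds\Big).
\]
Every such $\lambda$ occurs, by the Cox construction \cite{BR}. Put $M_t=\one_{\tau\le t}-\int_0^{t\wedge\tau}\lambda_sds$. Let $\alpha$ be a Markov chain on $\{1,\dots,\ell\}$ with generator $(q_{ij})$, independent of $(W,\tau)$, with $\alpha_0=i_0$. The scalar state starts from $X_0=x$, and the dynamics and cost are
\begin{align*}
dX_t&=(AX_{t-}+B'u_t)dt+(CX_{t-}+Du_t)'dW_t+(EX_{t-}+F'u_t)dM_t,\\
J(u)&=\E\Big[\int_0^{T\wedge\tau}(QX_t^2+u_t'Ru_t)dt+G^a_\tau X_\tau^2\one_{\tau\le T}+G^bX_T^2\one_{\tau>T}\Big].
\end{align*}
All coefficients are evaluated in the current regime. In each regime they are bounded and $\mathbb F$-predictable, except that $G^b$ is a bounded $\cF_T$-measurable variable. The class $\cU$ of admissible controls consists of the $\R^m$-valued processes that are predictable for the filtration of $(W,\alpha,\one_{\tau\le\cdot})$ and satisfy $\|u\|^2:=\E\int_0^{T\wedge\tau}|u_t|^2dt<\infty$. For $\eps\in[0,1]$ set
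\[
J_\eps(u)=J(u)+\eps\,\E X_{T\wedge\tau}^2,\qquad V_\eps=\inf_{\cU}J_\eps,\qquad V=V_0 .
\]

As in \cite{KLN,HSX}, the jump can be removed. On $[0,\tau]$ a control agrees with one that is predictable for $(W,\alpha)$, and we identify the two. \emph{From now on $X$ denotes the state before the jump}, extended to $[0,T]$ by
\begin{equation}\label{state}
dX=(\bar AX+\bar B'u)dt+(CX+Du)'dW,\qquad \bar A=A-\lambda E,\quad \bar B=B-\lambda F .
\end{equation}
Conditioning on $(W,\alpha)$ gives $\|u\|^2=\E\int_0^TS|u|^2dt$ and
\begin{gather*}
J_\eps(u)=\E\Big[\int_0^TS_tL^\eps_t(X_t,u_t)dt+S_T(G^b+\eps)X_T^2\Big],\\
L^\eps(x,v)=Qx^2+v'Rv+\lambda(G^a+\eps)\big((1+E)x+F'v\big)^2 .
\end{gather*}
We call $L=L^0$ the \emph{cost rate}. The following assumption is in force except in Remark \ref{caseII}.

\begin{assumption}[Singular Case III]\label{A}
We have $Q,R,G^a\ge0$, $G^b=0$ and $D'D\ge\delta I_m$ for a constant $\delta>0$. There are constants $k\in(0,1)$ and $\rho_i\ge0$ such that, in regime $i$,
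\[
L_t(1,v)\ge(1-k)\rho_i\quad\text{for all }v\in\R^m,\qquad L_t(1,0)\le(1+k)\rho_i .
\]
From each regime the chain can reach, in zero or more jumps, a regime $j$ with $\rho_j>0$.
\end{assumption}

The bounds on $L$ hold for some $k$, with all $\rho_i>0$, if $Q$ is uniformly positive. They also hold if $F\equiv0$ and $\lambda G^a(1+E)^2$ is uniformly positive. We treat two settings together:
\[
\text{(a)}\quad F\equiv0,\ \ \gamma=\sqrt{1-k^2},\ \ \nu=0;\qquad\qquad
\text{(b)}\quad F\text{ arbitrary},\ \ \gamma=\sqrt{1-k},\ \ \nu=\gamma .
\]
With $K=(1+k)/(1-k)$ these are the exponents \eqref{gam}. Put
\[
\beta=1-\gamma,\qquad r=\frac k{1+\gamma},\qquad \phi(p)=2p-p^2-\nu^2 .
\]
In both settings $kr=\beta(1-\nu^2)$, and in (b) $r=\beta$. Writing $g=1-p$, we have $\phi(p)=1-\nu^2-g^2$, which is positive for $|g|\le k$. Expanding both sides gives
\begin{equation}\label{id}
2g(k\xi-g)-\beta\phi(p)=-(1+\gamma)(g-r\xi)^2-kr(1-\xi^2),\qquad \xi\in\R .
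\end{equation}

The letter $c$ denotes a positive constant that may change from line to line. Neither $c$ nor the constants in $O(\cdot)$ and $\asymp$ depend on $\eps$, time or the sample point. For $u\in\cU$ and stopping times $\iota\le T$,
\begin{equation}\label{energy}
\E\sup_{t\le T}X_t^2\le c(x^2+\|u\|^2),\qquad \E\int_0^\iota(X^2+|u|^2)dt\le c\,\E X_\iota^2 .
\end{equation}
The first estimate is standard. The second follows from It\^o's formula for $e^{ct}X_t^2$, because the drift of $X^2$ is at least $\frac\delta2|u|^2-cX^2$.

\begin{remark}\label{caseII}
In Singular Case II of \cite{HSX} a vanishing survival weight is harmless. There $m=1$, $Q,R,G^b\ge0$, $G^a\ge\delta$ and $\lambda F^2\ge\delta$, so $1/F$ is bounded. With $v=u+(1+E)X/F$ we have $L(X,u)\ge\delta^2v^2$. Rewriting \eqref{state} in terms of $v$ gives $\|u\|^2\le c(x^2+J(u))$. Minimizing sequences are therefore bounded, and any weak limit is optimal. Thus the extra condition $G^b\ge\delta$ imposed for this case in \cite[Section 4]{HSX} is not needed for existence.
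\end{remark}

\section{Solvability of stochastic Riccati equations}

The Brownian system of SREs of \cite{HSX} for the cost $J_\eps$ can be written as
\begin{equation}\label{SRE}
dP^i=-\Big[\min_{v\in\R^m}H^i(v)+\sum_jq_{ij}P^j\Big]dt+(\Lambda^i)'dW,\qquad P^i_T=\eps,
\end{equation}
where, with the coefficients of regime $i$,
\[
H^i(v)=L^\eps(1,v)+P^i\big(2\bar A+2\bar B'v+|C+Dv|^2-\lambda\big)+2(\Lambda^i)'(C+Dv).
\]
We compare $P^i$ with the deterministic function
\[
h^i(t)=\eps+\E\Big[\int_t^T\rho_{\alpha_s}ds\,\Big|\,\alpha_t=i\Big],\qquad \dot h^i=-\rho_i-\sum_jq_{ij}h^j .
\]
Let $d_i$ be the least number of jumps from $i$ to a regime with $\rho_j>0$. The series for the transition matrix gives $h^i(t)-\eps\asymp(T-t)^{d_i+1}$. Since $d_j+1\ge d_i$ when $q_{ij}>0$,
\begin{equation}\label{hb}
\rho_i+\sum_{j\ne i}q_{ij}h^j(t)\le \frac{c\,h^i(t)}{T-t}.
\end{equation}

\begin{definition}
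A solution of \eqref{SRE} consists of bounded continuous $\mathbb F$-adapted processes $P^i$ on $[0,T]$, positive on $[0,T)$ with $P^i_T=\eps$, and predictable processes $\Lambda^i$ with $\int_0^s|\Lambda^i|^2dt<\infty$ for $s<T$, which satisfy the equation on $[0,T)$. It is \emph{regular} if, for some constant $c_0$ and all $i,t$,
\begin{equation}\label{reg}
(1-k)e^{-c_0(T-t)}h^i(t)\le P^i_t\le(1+k)e^{c_0(T-t)}h^i(t).
\end{equation}
\end{definition}

Given a solution, let $\Theta^i$ be the minimizer of $H^i$, and put $\mathcal R=R+\lambda(G^a+\eps)FF'+PD'D>0$. Let $(X^*,u^*)$ solve \eqref{state} on $[0,T)$ with the feedback $u^*=\Theta X^*$. For any control, It\^o's formula shows that
\[
S_tP^{\alpha_t}_tX_t^2+\int_0^tS\big[L^\eps(X,u)-(u-\Theta X)'\mathcal R(u-\Theta X)\big]ds
\]
is a local martingale on $[0,T)$. By localization, \eqref{energy}, and dominated and monotone convergence,
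\begin{equation}\label{square}
J_\eps(u)=P_0^{i_0}x^2+\E\int_0^TS\,(u-\Theta X)'\mathcal R(u-\Theta X)\,dt,\qquad u\in\cU .
\end{equation}
Also, $SP^\alpha|X^*|^2+\int_0^\cdot SL^\eps(X^*,u^*)ds$ is a nonnegative supermartingale. Hence, if all $P^i$ are uniformly positive on $[0,s]$, then \eqref{energy} and localization give $u^*\one_{[0,s]}\in\cU$. These arguments apply equally to the problem started from $X_t=1$, $\alpha_t=i$, with costs divided by $S_t$ and conditioned on $\cF_t$. We write $\E_{t,i}$ for the corresponding conditional expectation.

For $\eps>0$ we are in Singular Case I. By \cite[Theorem 3.5]{HSX}, the system \eqref{SRE} then has a solution $(P^\eps,\Lambda^\eps)$ with $P^\eps$ uniformly positive and $\E\int_0^T|\Lambda^\eps|^2dt<\infty$. By the preceding paragraph, its feedback control $u^\eps$ is optimal for $J_\eps$, and $P^{\eps,i}_t$ is the minimal conditional cost from $(t,i)$.

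\begin{lemma}\label{bounds}
The solutions $P^\eps$, $0<\eps\le1$, are regular with a common constant $c_0$. For every $\eps\in[0,1]$, the conditional cost of the zero control from $(t,i)$ is at most the right side of \eqref{reg}.
\end{lemma}

\begin{proof}
Since $D'D\ge\delta I_m$, we can choose $c_0$ such that, for all $v$,
\[
2\bar A+2\bar B'v+|C+Dv|^2-\lambda\ge-c_0,\qquad 2\bar A+|C|^2+\lambda(1+E)^2\le c_0 .
\]
Consider the processes
\[
(1\pm k)e^{\pm c_0(T-s)}S_sh^{\alpha_s}(s)X_s^2+\int_t^sS_{s'}L^\eps_{s'}(X_{s'},u_{s'})\,ds' .
\]
By It\^o's formula and Assumption \ref{A}, the one with the lower sign is a submartingale for every admissible control. Since $\eps\le h^i$, the one with the upper sign is a supermartingale for $u=0$. Take $s=T$, where $h^i(T)=\eps$.
\end{proof}

The supermartingale property above bounds the mean of $h^\alpha|X^*|^2$. The next result improves the power of $h$ from $1$ to $\beta$.

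\begin{proposition}\label{key}
For any regular solution with $\eps\in[0,1]$,
\[
\E_{t,i}\big[h^{\alpha_s}(s)^\beta|X_s^*|^2\big]\le c,\qquad t\le s<T,
\]
where $c$ depends only on the data and on $c_0$.
\end{proposition}

\begin{proof}
We write $X$ for $X^*$ and use $s$ as the time variable. In Steps 1--3 the chain stays in a fixed regime $i$, and we drop that index.

\emph{Step 1: normalization.} For a constant $\kappa>0$ put
\begin{gather*}
f(v)=L^\eps(1,v)+\sum_{j\ne i}q_{ij}P^j+\kappa h=:l_0+2l_1'v+v'l_2v,\\
\hat\rho=\rho_i+\sum_{j\ne i}q_{ij}h^j+\kappa h,\qquad \vartheta=\hat\rho/h .
\end{gather*}
By \eqref{hb}, \eqref{reg} and $\eps\le h$,
\[
f(v)\ge(1-k)\hat\rho+(k\kappa-c)h,\qquad f(0)\le(1+k)\hat\rho-(k\kappa-c)h,
\]
with $c$ independent of $\kappa$. Fix $\kappa=c/k$. Then
\begin{equation}\label{fb}
f\ge(1-k)\hat\rho,\qquad f(0)\le(1+k)\hat\rho,\qquad \vartheta\le \frac c{T-s},\qquad \frac{\dot h}h=-\vartheta+O(1).
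\end{equation}

\emph{Step 2: dynamics.} Set $\mu=\bar A+\bar B'\Theta$ and $\sigma=C+D\Theta$, so that $dX=X(\mu\,ds+\sigma'dW)$. Nondegeneracy of $D$ gives $\mu=O(1+|\sigma|)$. From \eqref{SRE},
\begin{equation}\label{PX}
d(PX)=-X\Big[L^\eps(1,\Theta)+\sum_jq_{ij}P^j-\lambda P+P\mu+\sigma'(P\sigma+\Lambda)\Big]ds+X(P\sigma+\Lambda)'dW .
\end{equation}
Put $p=P/h$, $g=1-p$, $Y=pX$ and $z=(P\sigma+\Lambda)/h$. The process $p$ is bounded by \eqref{reg}. Define $\xi$ and $\zeta$ by
\[
(1-k\xi)\hat\rho=l_0+l_1'\Theta,\qquad h\zeta=-\Theta'(l_1+l_2\Theta).
\]
Then $f(\Theta)+h\zeta=(1-k\xi)\hat\rho$. The first order condition for $\Theta$ is $l_1+l_2\Theta=-h(p\bar B+D'z)$, whence
\begin{equation}\label{zeta}
p\mu+\sigma'z=\zeta+p\bar A+C'z=\zeta+O(1+|z|).
\end{equation}
Combining \eqref{fb}--\eqref{zeta}, we get
\[
dY=X\big[\vartheta(k\xi-g)+O(1+|z|)\big]ds+Xz'dW .
\]
Now $X^2\phi(p)=2XY-Y^2-\nu^2X^2$. By It\^o's formula, \eqref{id} and \eqref{zeta}, the drift of $h^\beta X^2\phi(p)$ is $h^\beta X^2\mathcal I$, where
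\begin{align*}
\mathcal I&=\vartheta\big[2g(k\xi-g)-\beta\phi(p)\big]+2(p-\nu^2)\mu+2\sigma'z-|z|^2-\nu^2|\sigma|^2+O(1+|z|)\\
&\le-\vartheta kr(1-\xi^2)+2\zeta-|z|^2-\nu^2|\sigma|^2+c\,(1+|z|+\nu|\sigma|).
\end{align*}

\emph{Step 3: $\mathcal I\le c(T-s)^{-1/2}$.} In setting (a) we have $l_1=0$. Hence $|\xi|\le1$ by \eqref{fb}, and $\zeta\le0$. As $\nu=0$, this gives $\mathcal I\le c$.

In setting (b), Lemma \ref{CS} gives $2\zeta\le k\vartheta(1-\xi^2)$. Since $r=1-\gamma$ and $\nu=\gamma$,
\[
\mathcal I\le2\gamma\zeta-|z|^2-\gamma^2|\sigma|^2+cy,\qquad y:=1+|z|+|\sigma| .
\]
We estimate this in two ways. First, $\zeta=\sigma'z+O(y)$ by \eqref{zeta}, so $\mathcal I\le-|z-\gamma\sigma|^2+cy\le cy$. Second, $2\zeta\le\vartheta$, so $\mathcal I\le\vartheta+c-y^2/c$. By the second estimate, $\mathcal I>0$ forces $y\le c\sqrt{1+\vartheta}$. The first estimate and \eqref{fb} then prove the claim.

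\emph{Step 4: regime changes.} Let $\Psi=(h^\alpha)^\beta X^2\phi(P^\alpha/h^\alpha)$. By \eqref{reg} there is $t_0<T$, depending only on $k$, $c_0$ and $T$, such that $1/c\le\phi(P^j/h^j)\le1$ on $[t_0,T)$ for all $j$. On this interval the jumps of $\alpha$ add at most $X^2\sum_{j\ne i}q_{ij}(h^j)^\beta$ to the drift of $\Psi$. By \eqref{hb}, this is at most $c(T-s)^{-\beta}\Psi$. So the whole drift is at most
\[
c\big[(T-s)^{-1/2}+(T-s)^{-\beta}\big]\Psi .
\]
The bracket is integrable, because $\beta<1$. A nonnegative local supermartingale is a supermartingale, so $\E_{t,i}\Psi_s\le c\,\E_{t,i}\Psi_{t\vee t_0}$ for $s\ge t\vee t_0$. Finally, $P^j\ge1/c$ on $[0,t_0]$, so the supermartingale property of $SP^\alpha X^2$ gives $\E_{t,i}X_s^2\le c$ for $t\le s\le t\vee t_0$.
\end{proof}

\begin{theorem}[Singular Case III]\label{ric}
Under Assumption \ref{A}, the system \eqref{SRE} with $\eps=0$ has a unique regular solution $(P,\Lambda)$. It satisfies $\E\int_0^T|\Lambda|^2dt<\infty$ and
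\[
0\le P^{\eps,i}_t-P^i_t\le c\,\eps^\gamma .
\]
Moreover, $P^i_t$ is the essential infimum of the conditional costs from $(t,i)$, and the controls $u^*\one_{[t,s]}$ approach this infimum as $s\uparrow T$.
\end{theorem}

\begin{proof}
Let $X^\eps$ be the optimal state for $\eps>0$. Proposition \ref{key}, Lemma \ref{bounds} and Fatou's lemma give
\begin{equation}\label{XT}
\E_{t,i}|X^\eps_T|^2\le c\,\eps^{-\beta}.
\end{equation}
The minimal cost $P^\eps$ is nondecreasing in $\eps$. Use $u^{\eps/2}$ as a trial control for $J_\eps$. By \eqref{energy} and \eqref{XT},
\[
0\le P^{\eps,i}_t-P^{\eps/2,i}_t\le c\,\eps\,\E_{t,i}|X_T^{\eps/2}|^2\le c\,\eps^\gamma .
\]
Summing over dyadic multiples of $\eps$ shows that $P^\eps$ converges uniformly, at the stated rate, to a continuous $P$ that satisfies \eqref{reg} with $\eps=0$.

Fix $i$ and let $\Gamma^\eps$ be the bracket in \eqref{SRE}. Taking $v=0$ shows that $\Gamma^\eps\le c(1+|\Lambda^\eps|)$. As $P^\eps\ge0$, It\^o's formula for $(P^\eps)^2$ gives $\E\int_0^T|\Lambda^\eps|^2dt\le c$. Since $\E\int_0^T\Gamma^\eps dt=P^\eps_0-\eps$, also $\E\int_0^T|\Gamma^\eps|dt\le c$. It\^o's formula for $(P^\eps-P^{\eps'})^2$ now gives
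\[
\E\int_0^T|\Lambda^\eps-\Lambda^{\eps'}|^2dt\le c\,\|P^\eps-P^{\eps'}\|_\infty .
\]
So $\Lambda^\eps$ has an $L^2$ limit $\Lambda$. On $[0,s]$ with $s<T$, the $P^\eps$ have a common positive lower bound. There the generator is continuous in $(\eps,P,\Lambda)$ and has quadratic growth in $\Lambda$, so we can pass to the limit in \eqref{SRE}.

Now take any regular solution with $\eps=0$. By \eqref{square}, $P^i_t$ is at most the conditional cost of each admissible control. By Lemma \ref{bounds} and Proposition \ref{key}, the conditional cost of $u^*\one_{[t,s]}$ is at most
\[
P^i_t+c\,\E_{t,i}\big[h^{\alpha_s}(s)|X^*_s|^2\big]\le P^i_t+c\,(T-s)^\gamma .
\]
This identifies $P$ with the infimum and proves uniqueness.
\end{proof}

\section{Sharp bounds for the stochastic LQ problem}

From here on, $(X^*,u^*)$ is the feedback pair of the solution in Theorem \ref{ric}.

\begin{theorem}\label{upper}
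Under Assumption \ref{A}, $V=P_0^{i_0}x^2$. An optimal control exists if and only if $\sup_{t<T}\E|X_t^*|^2<\infty$, and it then equals $u^*$. Whether or not one exists, for $0<\eps\le1$,
\[
0\le J(u^\eps)-V\le V_\eps-V\le c\,\eps^\gamma x^2,\qquad \|u^\eps\|^2\le c\,\eps^{\gamma-1}x^2 .
\]
Here $\gamma=\sqrt{1-k}$, and one may take $\gamma=\sqrt{1-k^2}$ if $F\equiv0$. In particular, for $x=1$ and $0<\eta\le1$ there is a control with $J(u)\le V+\eta$ and $\|u\|^2\le c\,\eta^{1-1/\gamma}$.
\end{theorem}

\begin{proof}
The value and the first estimate come from Theorem \ref{ric}. The second estimate follows from \eqref{energy} and \eqref{XT}. For the last assertion take $\eps=(\eta/c)^{1/\gamma}$. By \eqref{square}, an optimal control exists exactly when $u^*\in\cU$, and it is then $u^*$. By \eqref{energy}, this is equivalent to $\sup_{t<T}\E|X_t^*|^2<\infty$.
\end{proof}

\begin{theorem}\label{lower}
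Let $k\in(0,1)$ and $T=x=m=n=\ell=1$. In each of the settings \textup{(a)} and \textup{(b)} there is a model satisfying Assumption \ref{A} with this $k$ such that
\[
J(u)-V\ge c^{-1}(1+\|u\|^2)^{-\gamma/(1-\gamma)}\quad\text{for all }u\in\cU,\qquad
V_\eps-V\ge c^{-1}\eps^\gamma\quad\text{for }0<\eps\le1 .
\]
In particular, these models have no optimal control. In model \textup{(a)}, $dX=u\,dW$ and $J(u)=\E[X_\tau^2\one_{\tau\le1}]$, so the intensity is the only random coefficient.
\end{theorem}

\begin{proof}
In both models $A=C=E=R=G^b=0$, $D=1$ and $B=\lambda F$, so \eqref{state} is $dX=u\,dW$. We take $\rho_1=\rho:=\gamma r/4$ and put $h=\rho(1-t)$ and $\vartheta=1/(1-t)$.

\emph{Step 1: the coefficients.} For $t<1$ and $p\in[1-r,1+r]$, with $g=1-p$, define the following functions of $(t,p)$. In setting (a),
\[
\xi=\frac gr,\quad \sigma=\vartheta\sqrt{1-\xi^2},\quad z=0,\qquad \lambda=\rho(1-k\xi),\quad G^a=1,\quad Q=F=0 .
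\]
In setting (b),
\begin{gather*}
\xi=\min\Big\{\frac gr,\,1-\frac\gamma2(1-t)\Big\},\qquad \sigma=\sqrt{\frac{k\vartheta(1-\xi^2)}{2\gamma}},\qquad z=\gamma\sigma,\\
\lambda=\rho,\quad G^a=2k,\quad Q=(1-k)\rho,\quad F=-\sqrt{\frac{\gamma(1-t)(1+\xi)}{2k(1-\xi)}} .
\end{gather*}
In (b) the cutoff in $\xi$ ensures that $F^2\le2/k$. Moreover,
\[
L(1,v)=\rho\big[1-k+2k(1+Fv)^2\big],\qquad 1+F\sigma=\tfrac12(1-\xi).
\]
In (a), $L(1,v)=\rho(1-k\xi)$. Thus the bounds of Assumption \ref{A} hold in both settings, and substitution gives
\begin{equation}\label{foc}
L(1,\sigma)+h\sigma z=\rho(1-k\xi),\qquad \partial_vL(1,\sigma)=-2hz .
\end{equation}

Consider the forward equation
\begin{equation}\label{fwd}
dp=\big[\vartheta(k\xi-g)+\lambda p-\sigma(z-p\sigma)\big]dt+(z-p\sigma)dW,\qquad p_0=1 .
\end{equation}
Its drift is Lipschitz in $p$ and its diffusion coefficient is $\frac12$-H\"older in $p$, locally uniformly in $t<1$. We check the endpoints, using $k-r=\gamma r$. At $p=1+r$ we have $\xi=-1$ and $\sigma=z=0$, so the drift is at most $-\gamma r+4\rho=0$. At $p=1-r$ we have $z-p\sigma=0$, because $\sigma=0$ in (a) and $p=\gamma$ in (b). The drift there is at least $\gamma r-k\gamma/2\ge0$. By Lemma \ref{interval}, equation \eqref{fwd} has a strong solution in $[1-r,1+r]$ on $[0,1)$. We define the model by evaluating the coefficients at $(t,p_t)$.

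\emph{Step 2: the SRE.} Put $P=hp$ and $\Lambda=h(z-p\sigma)$. By the second identity in \eqref{foc}, $v=\sigma$ minimizes $H(v)=L(1,v)+Pv^2+2\Lambda v-\lambda P$. By the first,
\[
H(\sigma)=\rho(1-k\xi)+\sigma\Lambda-\lambda P .
\]
By \eqref{fwd}, this is minus the drift of $P$. Since $r<k$, the pair $(P,\Lambda)$ is the regular solution. Hence $dX^*=\sigma X^*dW$, and $Y=pX^*$ satisfies
\[
dY=X^*\big[\vartheta(k\xi-g)+\lambda p\big]dt+X^*z\,dW .
\]

\emph{Step 3: growth of $X^*$.} By \eqref{id}, the drift of $(1-t)^\beta|X^*|^2\phi(p)$ is $(1-t)^\beta|X^*|^2$ times
\begin{equation}\label{exact}
-\vartheta(1+\gamma)(g-r\xi)^2+2g\lambda p+\big[2\sigma z-z^2-\nu^2\sigma^2-\vartheta kr(1-\xi^2)\big].
\end{equation}
The first two terms are bounded, since $|g-r\xi|\le1-t$. In (b) the bracket is $2\gamma\beta\sigma^2-\vartheta k\beta(1-\xi^2)=0$, and we put $\Psi=(1-t)^\beta|X^*|^2\phi(p)$. In (a) the bracket is $-kr(1-t)\sigma^2$, and we put
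\[
\Psi=(1-t)^\beta|X^*|^2\big[\phi(p)+kr(1-t)\big].
\]
The added term contributes $kr(1-t)\sigma^2-kr(1+\beta)$ to \eqref{exact}.

In both settings, therefore, $\Psi\asymp(1-t)^\beta|X^*|^2$ and the drift of $\Psi$ is $O(\Psi)$. The martingale parts are true martingales on $[0,1)$, because $\sigma$ and $z$ are bounded on each $[0,s]$, $s<1$. Gronwall's inequality yields a constant $c_1\in(0,1]$ with
\begin{equation}\label{grow}
\E|X_t^*|^2\ge c_1(1-t)^{-\beta}.
\end{equation}

\emph{Step 4: arbitrary controls.} Let $u\in\cU$ have state $X$, and let $u^s=u^*\one_{[0,s]}$ have state $X^s$. By the parallelogram law,
\[
J(u)+J(u^s)-2V\ge\frac12\,\E\int_0^1S\,L(X-X^s,u-u^s)\,dt\ge c^{-1}\int_0^s\E|X_t-X_t^*|^2dt .
\]
By Theorem \ref{ric}, $J(u^s)\to V$ as $s\uparrow1$.

Put $N=\E X_1^2$. Then $1\le N\le c(1+\|u\|^2)$, and $\E X_t^2\le N$ because $X$ is a martingale. If $1-t\le(c_1/4N)^{1/\beta}$, then \eqref{grow} gives $\E|X^*_t|^2\ge4N$, and so $\E|X_t-X_t^*|^2\ge N$. Therefore
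\[
J(u)-V\ge c^{-1}N^{1-1/\beta}=c^{-1}N^{-\gamma/\beta}.
\]
This is the first bound. For the second, the weighted arithmetic-geometric mean inequality gives
\[
J_\eps(u)-V\ge c^{-1}\big(N^{-\gamma/\beta}+\eps N\big)\ge c^{-1}\big(N^{-\gamma/\beta}\big)^\beta(\eps N)^\gamma=c^{-1}\eps^\gamma .\qedhere
\]
\end{proof}

\begin{remark}
The same exponents govern the control penalization used in \cite{SLY,ZYM}. Theorem \ref{upper} gives $\inf_u(J(u)+\eps\|u\|^2)-V\le c\eps^\gamma x^2$. In the models of Theorem \ref{lower} this difference is at least $c^{-1}\eps^\gamma-\eps$, by the last step of the proof.
\end{remark}

The examples concentrate their oscillations at one maturity. The next result shows that this cannot be done at a set of maturities of positive measure.

\begin{theorem}\label{ae}
Let the coefficients be given on $[0,\infty)$ and satisfy Assumption \ref{A} with all $\rho_i>0$. Then an optimal control exists for Lebesgue almost every $T>0$.
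\end{theorem}

\begin{proof}
Write $J^T$ and $V(T)$ for the cost and value with maturity $T$. Since $G^b=0$ and $L\ge0$, the function $V(\cdot)$ is nondecreasing. It therefore has a finite derivative almost everywhere. Fix such a point $T$. For small $\Delta>0$ choose $u$ with $J^T(u)\le V(T)+\Delta$. Then
\[
c^{-1}\int_{T-\Delta}^T\E X_t^2\,dt\le J^T(u)-J^{T-\Delta}(u)\le V(T)-V(T-\Delta)+\Delta\le c\Delta .
\]
So $\E X_t^2\le c$ for some $t\in[T-\Delta,T]$. By \eqref{energy}, the control $v_\Delta=u\one_{[0,T-\Delta]}$ satisfies $\|v_\Delta\|\le c$ and
\[
J^T(v_\Delta)\le J^{T-\Delta}(u)+c\Delta\le V(T)+c\Delta .
\]
The functional $J^T$ is convex and continuous, so any weak limit point of $v_\Delta$ as $\Delta\downarrow0$ is optimal.
\end{proof}

\section{Mean-variance hedging problem}

Consider the market of \cite[Section 5]{HSX} with continuous prices. Wealth evolves as $dX=B'u\,dt+(Du)'dW$, where $B$ and $D$ are bounded, may be random and regime dependent, and satisfy $D'D\ge\delta I_m$. A unit payment is due at $\tau$ if $\tau\le T$, and the hedging error is charged only in that event:
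\begin{equation}\label{hedge}
\text{minimize }\ \E\big[(X_\tau-1)^2\one_{\tau\le T}\big]\ \text{ over }u\in\cU,\qquad X_0=x\ne1 .
\end{equation}
We assume that $\lambda_-\le\lambda\le\lambda_+$ for constants $0<\lambda_-<\lambda_+$.

Replace $X$ by $(X-1)/(x-1)$ and $u$ by $u/(x-1)$. The problem is then in setting (a), with initial state $1$, $L(x,v)=\lambda x^2$ and $K=\lambda_+/\lambda_-$. The exponent of Theorem \ref{upper} becomes the ratio of the geometric and arithmetic means,
\[
\gamma=\frac{2\sqrt{\lambda_-\lambda_+}}{\lambda_-+\lambda_+}.
\]
Our counterexamples use the simplest market,
\begin{equation}\label{simple}
m=n=\ell=1,\qquad B=0,\qquad D=1,
\end{equation}
in which $u=0$ is optimal whenever the intensity is deterministic.

\begin{theorem}\label{null}
In every market as above, the maturities at which \eqref{hedge} has no solution form a Lebesgue null set. Conversely, let $Z\subset(0,\infty)$ be any Lebesgue null set. Then in the market \eqref{simple} there is an intensity with values in $\{\lambda_-,\lambda_+\}$ for which \eqref{hedge} has no solution at any $T\in Z$.
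\end{theorem}

\begin{proof}
The first assertion is a case of Theorem \ref{ae}.

In the market \eqref{simple}, suppose that $X$ is an optimal state for maturity $T$. For every square integrable martingale $U$ with $U_0=0$, the first order condition gives
\[
0=\E\int_0^T\lambda_tS_tX_tU_t\,dt=\E\Big[U_T\int_0^T\lambda_tS_tX_t\,dt\Big].
\]
By martingale representation, $U_T$ ranges over all centred variables in $L^2(\cF_T)$. Hence $\int_0^T\lambda SX\,ds$ is constant, and $\int_t^T\lambda SX\,ds$ is $\cF_t$-measurable.

Put $\bar\lambda_t=(T-t)^{-1}\int_t^T\lambda_sds$. Since $SX$ is continuous in $L^2$,
\[
\frac1{T-t}\int_t^T\lambda_sS_sX_s\,ds-S_tX_t\bar\lambda_t\longrightarrow0\quad\text{in }L^2\text{ as }t\uparrow T .
\]
Taking conditional variances gives $\E[S_t^2X_t^2\operatorname{Var}(\bar\lambda_t\mid\cF_t)]\to0$. But $\E X_t^2\ge1$ and $S_t\ge e^{-\lambda_+T}$. So there is no optimal control if $\operatorname{Var}(\bar\lambda_{t_j}\mid\cF_{t_j})$ is bounded below by a positive constant along some sequence $t_j\uparrow T$.

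We arrange this for all $T\in Z$ by the nested covers familiar from the construction of nondifferentiable Lipschitz functions (see Zahorski \cite{Za}). Choose open sets $(0,\infty)\supset O_1\supset O_2\supset\dots\supset Z$ such that $|O_j|\le1/j$ and, for each component $(l,l')$ of $O_j$,
\[
\int_{O_{j+1}\cap(l,l')}\frac{ds}{s-l}\le\frac18 .
\]
This is possible by outer regularity of the measure $ds/(s-l)$ on $(l,l')$. For $t\in O_j$, let $l_j(t)$ be the left endpoint of the component of $O_j$ that contains $t$. With $\operatorname{sgn}0=1$, define the predictable process
\[
\lambda_t=\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2\operatorname{sgn}\big(W_t-W_{l_j(t)}\big),\qquad t\in O_j\setminus O_{j+1},
\]
and set $\lambda_t=\lambda_-$ at all other times.

For $T\in Z$ put $t_j=l_j(T)$. Then $t_j\uparrow T$ and $|O_{j+1}\cap(t_j,T)|\le(T-t_j)/8$. Thus
\[
\bar\lambda_{t_j}=\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2(\Sigma_j+e_j),\qquad
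\Sigma_j=\frac1{T-t_j}\int_{t_j}^T\operatorname{sgn}(W_s-W_{t_j})\,ds,
\]
with $|e_j|\le1/4$. The variable $\Sigma_j$ is independent of $\cF_{t_j}$ and has variance $1/2$ by L\'evy's arcsine law. So the conditional standard deviation of $\Sigma_j+e_j$ is at least $1/\sqrt2-1/4>0$.
\end{proof}

This construction uses an intensity that oscillates. A single upward step is already enough, provided that it doubles the intensity.

\begin{theorem}\label{two}
Let $T>0$.
\begin{itemize}
\item[(i)] If $\lambda_+<2\lambda_-$ and $\lambda$ has nondecreasing paths, then \eqref{hedge} has a solution in every market as above.
\item[(ii)] For every $a>0$ there is an $\mathbb F$-stopping time $\varsigma$ such that, for $\lambda_t=a+a\one_{t>\varsigma}$, problem \eqref{hedge} has no solution in the market \eqref{simple}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $X$ for $X^*$, and now put
\[
p=\frac{P}{\lambda_-(T-t)},\qquad z=\frac{P\sigma+\Lambda}{\lambda_-(T-t)},\qquad Y=pX,
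\]
with $\mu$ and $\sigma$ as in Proposition \ref{key}. For every admissible control started from $(t,i)$, the conditional second moment of the state at time $s$ is at least $e^{-c(s-t)}$, and $\lambda_s\ge\lambda_t$. Together with Theorem \ref{ric} and \eqref{reg}, this gives
\begin{equation}\label{mono}
\frac{\lambda_t}{\lambda_-}e^{-c(T-t)}\le p_t\le\frac{\lambda_+}{\lambda_-}e^{c(T-t)} .
\end{equation}
The first order condition for $\Theta$ gives $p\mu+\sigma'z=0$. By \eqref{PX}, between jumps of the chain,
\[
dY=X\Big[\frac{p-\lambda/\lambda_-}{T-t}+O(1)\Big]dt+Xz'dW .
\]
Including those jumps, the drift of $\Phi=2XY-Y^2=p(2-p)X^2$ is
\[
X^2\Big[\frac{2(1-p)(p-\lambda/\lambda_-)}{T-t}-|z|^2+O(1)\Big].
\]
The fraction is nonpositive if $p\ge\lambda/\lambda_-$, and is bounded otherwise, by \eqref{mono}. Since $\lambda_+<2\lambda_-$, \eqref{mono} also gives $\Phi\asymp X^2$ near $T$. Hence $e^{-ct}\Phi$ is a supermartingale near $T$, and $\sup_{t<T}\E X_t^2<\infty$. Apply Theorem \ref{upper}.

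(ii) Here the SRE and the feedback are
\begin{equation}\label{simpleSRE}
dP=\big[\Lambda^2/P-\lambda(1-P)\big]dt+\Lambda\,dW,\qquad \Theta=-\Lambda/P .
\end{equation}
Put $\chi=1-e^{-a(T-t)}$. The functions $\chi$ and $\chi(2-\chi)$ solve \eqref{simpleSRE} with $\Lambda=0$, for $\lambda=a$ and $\lambda=2a$ respectively. We use the time variable $s=\int_0^t(a/\chi)\,dt'\in[0,\infty)$ and the Brownian motion $\widehat W_s=\int_0^t\sqrt{a/\chi}\,dW$. Note that $d\chi/ds=-\chi(1-\chi)$.

\emph{Construction.} Let $\theta=e^{-aT}/2$ and $\psi(s)=\theta/(1+s)$. We choose $\psi$ so that $\psi^2$ is integrable and $\psi$ is not. For a large constant $N$, solve
\[
dp=(p-1+p\sigma^2)ds-p\sigma\,d\widehat W,\qquad \sigma=Ne^sw,\qquad w=p-1-\psi,\qquad p_0=1+\theta,
\]
up to the first time $\varsigma$ at which $p=2-\chi$. The process $w$ starts at $0$ and satisfies
\[
dw=\big[(1+pN^2e^{2s}w)\,w+\psi-\psi'\big]ds-pNe^sw\,d\widehat W .
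\]
Since $\psi-\psi'>0$, variation of constants gives $w\ge0$. So $1+\psi\le p\le2-\chi$, and there is no explosion. After $\varsigma$ put $p=2-\chi$ and $\sigma=0$.

Let the intensity double at $\varsigma$, read in the original time scale. Substitution shows that $P=\chi p$ and $\Lambda=-P\sigma\sqrt{a/\chi}$ solve \eqref{simpleSRE}. This solution is regular with $\rho_1=3a/2$ and $k=1/3$. The feedback state $X=X^*$ and $Y=pX$ satisfy $dX=\sigma X\,d\widehat W$ and, before $\varsigma$, $dY=(Y-X)ds$. All coefficients are bounded on bounded $s$-intervals, so the martingale terms below have mean zero.

\emph{Estimates.} The drift of $XY$ is $(p-1)X^2$ before $\varsigma$ and $\chi(1-\chi)X^2$ after it. Hence
\begin{equation}\label{XY}
\psi(s)\,\E[X_s^2\one_{s<\varsigma}]\le\frac d{ds}\E[X_sY_s]\le\E[X_sY_s].
\end{equation}
In particular, $\E X_s^2\le\E[X_sY_s]\le2e^s$. Put $\omega(s)=\E[w_s^2X_s^2\one_{s<\varsigma}]$, so that $\frac d{ds}\E X_s^2=N^2e^{2s}\omega(s)$. Then $\int_j^{j+1}\omega\,ds\le2N^{-2}e^{1-j}$ for each integer $j\ge0$, and $\int_0^\infty\omega\,ds\le9N^{-2}$.

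Let $\varphi=p(2-\chi-p)$. It lies in $[0,1]$ and vanishes from $\varsigma$ on. Before $\varsigma$, the process $\varphi X^2=(2-\chi)XY-Y^2$ has drift
\[
X^2\big[\chi(1-\chi p)-2(p-1)^2\big]\ge-2(p-1)^2X^2 .
\]
Since $1-\chi\ge2\theta$ and $\psi\le\theta$, we have $\varphi\ge\theta-w\ge\theta/2-w^2/(2\theta)$. It follows that
\[
(p-1)^2\le2\psi^2+2w^2\le4\psi^2\varphi/\theta+4w^2 .
\]
Therefore
\[
\frac d{ds}\E[\varphi X^2]\ge-\frac{8\psi^2}\theta\,\E[\varphi X^2]-8\omega .
\]
Now $\int_0^\infty8\psi^2\theta^{-1}ds\le4$ and $\varphi_0\ge\theta$. So for all $s$,
\[
\E[X_s^2\one_{s<\varsigma}]\ge\E[\varphi_sX_s^2]\ge e^{-4}\theta-72N^{-2}.
\]
Choose $N$ so that the right side is positive. As $\int_0^\infty\psi\,ds=\infty$, the first inequality in \eqref{XY} gives $2\E X_s^2\ge\E[X_sY_s]\to\infty$. By Theorem \ref{upper}, there is no optimal control.
\end{proof}

\appendix
\section{Appendix}

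\begin{lemma}\label{CS}
Let $\rho>0$ and $k\in(0,1)$. Suppose that $f(v)=l_0+2l_1'v+v'l_2v$ satisfies $f\ge(1-k)\rho$ on $\R^m$ and $f(0)\le(1+k)\rho$. If $l_0+l_1'v=(1-k\xi)\rho$, then
\[
-2v'(l_1+l_2v)\le k\rho(1-\xi^2).
\]
\end{lemma}

\begin{proof}
The quadratic form $(x,v)\mapsto(l_0-(1-k)\rho)x^2+2xl_1'v+v'l_2v$ is nonnegative. The Cauchy--Schwarz inequality for the vectors $(1,0)$ and $(1,v)$ gives
\[
k^2\rho^2(1-\xi)^2\le2k\rho\big[k\rho(1-\xi)+v'(l_1+l_2v)\big].
\]
Divide by $k\rho$ and rearrange.
\end{proof}

\begin{lemma}\label{interval}
Let $b_1,b_2$ be continuous on $[0,1)\times[p_-,p_+]$. Assume that $b_1$ is Lipschitz and $b_2$ is $\frac12$-H\"older in $p$, locally uniformly in $t$. Assume also that $b_2(t,p_\pm)=0$ and $b_1(t,p_-)\ge0\ge b_1(t,p_+)$. Then, for $p_0\in[p_-,p_+]$, the equation $dp=b_1(t,p)dt+b_2(t,p)dW$ has a strong solution on $[0,1)$ with values in $[p_-,p_+]$.
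\end{lemma}

\begin{proof}
Extend $b_1$ and $b_2$ to $p\in\R$ by their endpoint values. They are bounded and continuous on $[0,s]\times\R$ for each $s<1$, so a weak solution exists. By the Yamada--Watanabe theorems \cite[Proposition 5.2.13 and Corollary 5.3.23]{KS}, there is a unique strong solution. During an excursion outside $[p_-,p_+]$ the path would have no martingale part, and its distance to the interval would be nonincreasing. So there is no such excursion.
\end{proof}

\end{document}
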